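# Sample-Efficient Learning of Typed Offset Models at Any Fixed Level of Sensor Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In a typed offset model, the state space is divided into types, and each type-action pair moves the state by its own unknown Gaussian displacement. When the state is observed exactly, these models can be learned with a sample complexity polynomial in the dimension. We ask whether this remains true when position is read through a sensor with Gaussian noise, which also hides the type. We consider episodic problems in which the type map, the rewards, the sensor covariance and a Gaussian initial distribution are known, and the sensor covariance is at most ρ times each motion covariance. For every fixed ρ the answer is yes. With dimension N, horizon H, N_T types and action set A, an ε-optimal policy can be learned from N²(2N_T|A|H/ε)^{poly(ρ)} episodes, up to a logarithmic factor. The type regions may be arbitrary measurable sets, and the types need not be separated. The degree must grow with ρ. Using type maps that may depend on the time step, we show that it is at least ρ/3 if rewards are unobserved, and Ω(ρ^{1/3}) if each episode's reward is revealed. Our guarantee concerns samples only, not computation.

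**Keywords:** reinforcement learning, provably efficient learning, partial observability

## 1. Introduction

A vehicle behaves in much the same way on all terrain of one kind. Brunskill et al. (2009), building on Leffler et al. (2007), used this observation to obtain efficient learning in continuous domains. Their model has dynamics

s′ = s + β_{at} + ξ,  ξ ∼ 𝒩(0, Σ_{at}),  (1)

where a is the action and the type t is a known function of s. Their algorithm, CORL, has a sample complexity polynomial in the dimension. The analysis treats s as exact, although the positions in their experiments come from GPS receivers and an overhead camera.

We ask whether polynomial sample complexity survives the noise in such sensors. Because the type is a function of position, an agent unsure of its position is also unsure which parameters produced a transition. Its data come from a Gaussian mixture, and recovering mixture parameters can take exponentially many samples in the number of components (Moitra and Valiant, 2010). Type regions may also be much finer than the sensor's resolution, so that reward depends on structure the agent barely sees.

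Three branches of earlier work are relevant. The first studies switching dynamics, but either takes the model as given (Brunskill et al., 2010) or observes the state (Block et al., 2023). The second learns partially observed systems with a single linear model, as in the linear-quadratic-Gaussian results of Uehara et al. (2022). The third gives sample bounds for more general partially observable Markov decision processes (Guo et al., 2016; Jin et al., 2020; Liu et al., 2022; Chen et al., 2023). The closest work is Liu et al. (2023), which allows continuous observations and treats Gaussian emissions from finitely many latent states.

Bounds in this third branch depend on the number of latent states, or on a rank. They also depend on a constant measuring how well observations separate latent distributions. Our latent space is ℝ^N, and our sensor supplies no such constant, since Gaussian convolution shrinks some differences between distributions by an arbitrarily large factor.

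We prove that, in the episodic setting of Section 2.1, the sample complexity is nevertheless polynomial for every fixed ratio ρ of sensor variance to motion variance. The dimension enters only through the number of parameters. The main structural fact is that the agent's belief is always controlled by a short list of Gaussians, however long the episode and however irregular the terrain. On such beliefs, sensor noise can be removed with a loss independent of the dimension. We also show that no bound polynomial in ρ is possible. This contrasts with exact observation, where CORL's bound is polynomial in the inverse of the smallest motion variance.

Several tools are borrowed. The elimination scheme and determinant argument follow Jiang et al. (2017), Sun et al. (2019) and the reward-free algorithm of Liu et al. (2023). Reversing a diffusion by analytic continuation is classical (Krein and Prozorovskaya, 1960), and related arguments appear in population recovery (Polyanskiy et al., 2017). Splitting one Gaussian reading into two is known as data fission (Leiner et al., 2023). Our hard instances combine a combination lock (Krishnamurthy et al., 2016) with coset coding (Wyner, 1975).

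Section 2 presents the model and the algorithm. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. An Offset-dynamics Learner with a Noisy Sensor

### 2.1 Background

An episode has H ≥ 2 steps. The initial state s₁ ∈ ℝ^N has a known Gaussian distribution, possibly a point mass. At step h the agent reads

y_h = s_h + ν_h,  ν_h ∼ 𝒩(0, I),

and chooses a_h from a finite set A. The state then moves by Equation 1 with type t = t_h(s_h), using fresh noise. Any known nonsingular sensor covariance reduces to I by a change of coordinates.

The maps t_h : ℝ^N → {1, …, N_T} and rewards R_h : ℝ^N → [0,1] are known measurable functions. States and types are never observed. Rewards are either unobserved or revealed when the episode ends.

A *model* θ lists the pairs (β_{at}, Σ_{at}). For given ρ, B ≥ 2, let Θ be the set of models satisfying

Σ_{at} ⪰ I/ρ,  ‖Σ_{at}‖ ≤ B,  |β_{at}| ≤ B.

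The true model θ* belongs to Θ.

Write O_h = (y₁, a₁, …, y_{h−1}, a_{h−1}). A policy π draws a_h as a function of (O_h, y_h), and its value is V_θ^π = E Σ_h R_h(s_h). Optimality is relative to all such policies.

### 2.2 Algorithm

Let ‖·‖₁ denote the total variation norm, which is the L¹ norm for densities. Define

Gap(π; θ, θ′) = Σ_h ‖law of s_h under (π, θ) − law of s_h under (π, θ′)‖₁.

The *probe* of π draws h uniformly from {1, …, H−1} and a uniformly from A. It follows π, except that it plays a at step h. Let P_θ^π be the law of the probe's record, which consists of (h, a), the readings and the actions.

**Algorithm 1**

1. Input: a number of rounds N_r, a batch size N_e and a tolerance α. Set Θ₁ = Θ.
2. For i = 1, …, N_r:
   - If Gap(π; θ, θ′) ≤ ε for all π and all θ, θ′ ∈ Θ_i, return a member of Θ_i.
   - Otherwise choose a policy π_i violating this condition, and run its probe for N_e episodes.
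   - Compute the minimum-distance estimate P̂_i of the record's law (Lemma 13), with candidates from a finite net of Θ.
   - Set Θ_{i+1} = {θ ∈ Θ_i : ‖P_θ^{π_i} − P̂_i‖₁ ≤ α}.

If some Θ_i is empty or the loop finishes, the algorithm returns an arbitrary model. The inputs and the net are specified in the analysis.

## 3. Learning Complexity

### 3.1 Preliminaries and Framework

We measure sample complexity in episodes. Put K = 2N_T|A| and λ = ρ/(ρ+1). The letter C denotes a quantity between 1 and a universal power of ρ, and may change between occurrences. Let φ_u = 𝒩(0, uI). For Gaussians, define

d²(𝒩(m,S), 𝒩(m′,S′)) = |m − m′|² + ‖S − S′‖_F².

Call a random variable X *light* if E e^{X/C} ≤ K. By Jensen's inequality, E e^{X/C} ≤ K^C suffices. Also by Jensen's inequality, if the X_i² are light with a common constant and nonnegative weights ω_i sum to at most C, then (Σ ω_i|X_i|)² is light.

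We change reference measures using Hölder's inequality. For 1 < p < q and x = (p−1)q/(q−p),

‖fγ/γ′‖_{L^p(γ′)} ≤ ‖f‖_{L^q(γ)} (∫ γ^{1+x} γ′^{−x})^{1/p − 1/q}.  (2)

The Appendix contains the Gaussian calculations and the published results that we use.

### 3.2 Analysis

**Theorem 1** *There is a universal constant c such that the following holds in the setting of Section 2.1, for all ε, δ ∈ (0,1). With suitable inputs, Algorithm 1 uses at most*

N² (2N_T|A|H/ε)^{ρ^c} ln(NB/δ)

*episodes. With probability at least 1 − δ, it returns a model θ̂ such that |V_θ̂^π − V_{θ\*}^π| ≤ ε/2 for every policy π and all rewards R_h with values in [0,1]. In particular, any ε_plan-optimal policy for θ̂ is (ε + ε_plan)-optimal for θ\*.*

**Proof** We first show that noise can be removed from measures controlled by a few Gaussians. We then show that beliefs are such measures. It will follow that models which agree on a probe's readings also agree on its hidden transitions. Finally, we bound the number of probes.

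**Lemma 2** *There is a universal κ ∈ (0,1) with the following property. Let γ₁, …, γ_M be Gaussian distributions in any dimension, possibly degenerate. Let Δ = Σ_i f_iγ_i, where the real functions f_i satisfy Σ_i ‖f_i‖_{L^{8/7}(γ_i)} ≤ Q. Then for all u > 0 and integers j ≥ 1,*

‖Δ∗φ_u‖₁ ≤ (MQ)^{1−κ^j} ‖Δ∗φ_{2^j u}‖₁^{κ^j}.

**Proof** By iteration it suffices to treat j = 1, and by scaling we may take u = 1/3. Replace Δ by Δ∗φ_{1/6} and γ_i by γ_i∗φ_{1/6}. This replaces f_i by a conditional expectation, which does not increase its norm. We must now compare Δ∗φ_{1/6} with Δ∗φ_{1/2}.

Let p_i be the density of γ_i∗φ₁. Its precision matrix satisfies Λ_i ⪯ (6/7)I. The posterior of a sample from γ_i, given a reading w with noise φ₁, is

γ_{i,w} = 𝒩(w + ∇ln p_i(w), I − Λ_i).

Its covariance lies between I/7 and I. Moreover, d²(γ_{i,w}, γ_{k,w}) is the quantity D_{ik}(w) of Lemma 11. Define

Δ_w(dx) = φ₁(w − x)Δ(dx) = Σ_i p_i(w) f_i(x) γ_{i,w}(dx).

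Let k(w) maximize p_k(w), and let g_w be the density of Δ_w with respect to γ_{k(w),w}.

In Equation 2, take q = 8/7 and the p > 1 for which x = 10⁻⁴. Lemma 10(a) gives

‖g_w‖_p ≤ Σ_i p_i(w) ‖f_i‖_{L^q(γ_{i,w})} exp(D_{i,k(w)}(w)/640).

Integrate over w, using Hölder's inequality with exponents 8/7 and 8, followed by Lemma 11. This yields

∫ ‖g_w‖_p dw ≤ M^{1/8} Q ≤ MQ.  (3)

Now fix w. Let S be the covariance of γ_{k(w),w}, and change coordinates so that this Gaussian is standard. Adding noise φ_v and standardizing again applies the operator T_Ψ of Lemma 12 to g_w, with Ψ² = S(S + vI)⁻¹. For v = 1/6 we have Ψ² ⪯ (6/7)I, and for v = 1 we have Ψ² ⪰ I/8.

Define a < b by e^{−2a} = 6/7 and e^{−2b} = 1/8. These operators compose multiplicatively and contract L¹, so

‖Δ_w∗φ_{1/6}‖₁ ≤ ‖T_{e^{−a}} g_w‖₁,  ‖T_{e^{−z}} g_w‖₁ ≤ ‖Δ_w∗φ₁‖₁ for real z ≥ b.

For any function ψ with |ψ| ≤ 1, consider F(z) = E[ψ T_{e^{−z}} g_w]. By Lemma 12(b), F is holomorphic and bounded by ‖g_w‖_p in a universal sector. Lemma 12(c) and a supremum over ψ give

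‖Δ_w∗φ_{1/6}‖₁ ≤ ‖g_w‖_p^{1−κ} ‖Δ_w∗φ₁‖₁^κ.

We have Δ = ∫Δ_w dw. We also have ∫‖Δ_w∗φ₁‖₁ dw = ‖Δ∗φ_{1/2}‖₁, because two independent readings with noise φ₁ are equivalent to their average. Integrating the last display with Hölder's inequality and Equation 3 proves the lemma. ∎

We next compare beliefs with the Kalman filter. Given readings and a sequence of pairs (β, Σ), this filter starts from the initial distribution γ₁. If γ_j = 𝒩(m_j, S_j), it computes

Ω_j = (S_j + I)⁻¹,  r_j = Ω_j(y_j − m_j),

γ_j⁺ = 𝒩(y_j − r_j, I − Ω_j),  γ_{j+1} = γ_j⁺ ∗ 𝒩(β, Σ).  (4)

Fix a model and a policy. Let 𝒢_j consist of O_j and the types at steps before j, and let p_j be the law of s_j given 𝒢_j. From now on, γ_j is the filter run with the pairs actually used. It differs from p_j because it ignores what the types reveal about position.

**Lemma 3** *For every j, E‖p_j/γ_j‖_{L²(γ_j)} ≤ N_T^ρ.*

**Proof** Call this expectation n_j, so that n₁ = 1. Condition on 𝒢_j, put f = p_j/γ_j, and let q be the density of γ_j∗φ₁. Let 1_t indicate the region of type t at step j.

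The reading and the type have joint density q(y)Z, where Z = ∫ f 1_t dγ_j⁺. Given both, the state has density f⁺ = f 1_t/Z with respect to γ_j⁺. The action gives no further information about the state. Hence, by the Cauchy–Schwarz inequality,

E[‖f⁺‖₂ | 𝒢_j] = ∫ q(y) Σ_t ‖f 1_t‖_{L²(γ_j⁺)} dy ≤ √N_T ‖f‖_{L²(γ_j)}.

The ratio p_{j+1}/γ_{j+1} is the conditional expectation of f⁺(s) given s + β + ξ, where s ∼ γ_j⁺. The covariance of s is at most I and that of ξ is at least I/ρ. All squared canonical correlations are therefore at most λ. Lemma 12(a) and interpolation with ‖f⁺‖₁ = 1 give

‖p_{j+1}/γ_{j+1}‖₂ ≤ ‖f⁺‖_{1+λ} ≤ ‖f⁺‖₂^{2ρ/(2ρ+1)}.

By Jensen's inequality, n_{j+1} ≤ (√N_T n_j)^{2ρ/(2ρ+1)}. The bound follows by induction. ∎

The agent cannot compute γ_h, and there are exponentially many possible type sequences. The next lemma reduces them to a short list.

**Lemma 4** *Fix two models, a policy and a step h. There is a list of at most K^C Gaussians γ^i, determined by O_h, with the following property. Under either model, the law of s_h given O_h can be written as Σ_i f_iγ^i with E Σ_i ‖f_i‖_{L^{8/7}(γ^i)} ≤ K^ρ.*

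**Proof** The two models together contain K pairs. At step j, the *guessed pair* is the one maximizing the density of 𝒩(β, Σ + 2I) at y_{j+1} − y_j.

Fix a window length ℓ, and put j₀ = h − 1 − ℓ. Run the filter with guessed pairs at steps before j₀, and with every possible sequence of pairs at the remaining steps before h. This produces at most K^{ℓ+1} Gaussians, determined by O_h. Let γ̂_h be the one whose remaining pairs are correct.

If j₀ ≤ 1, then γ̂_h = γ_h, and the integral in Equation 5 below is read as 1. Otherwise we use the following lemma, proved in the Appendix.

**Lemma 5** *If j₀ ≥ 2, the covariances of γ_h and γ̂_h differ by at most λ^{2ℓ} in operator norm. Also d²(γ_h, γ̂_h) ≤ λ^{2ℓ}X, where X is light with a constant independent of ℓ and h.*

Both covariances are at least I/ρ. Choose ℓ = O(ρ ln ρ) so that 2ρ²λ^{2ℓ} ≤ 1/C, where C is the constant of X. Lemma 10(a) with x = 1 then gives

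E ∫ γ_h²/γ̂_h ≤ K.  (5)

Apply Equation 2 with p = 8/7 and q = 4/3. Since ‖f‖_{4/3} ≤ ‖f‖₂^{1/2} for a probability density f,

‖p_h/γ̂_h‖_{L^{8/7}(γ̂_h)} ≤ ‖p_h/γ_h‖_{L²(γ_h)}^{1/2} (∫ γ_h²/γ̂_h)^{1/8}.

By Lemma 3, Equation 5 and Cauchy–Schwarz, the expectation is at most K^ρ. Finally, let i* be the index of γ̂_h in the list, and set f_i = E[1{i* = i} p_h/γ^i | O_h]. Minkowski's inequality completes the proof. ∎

To measure model error, we rewrite one step of the process. Put u = 1/(4ρ), and proceed as follows.

1. Draw c_h ∼ 𝒩(s_h, uI).
2. Set (y_h, x_h) = (c_h, c_h) plus independent centered Gaussian noise. In each coordinate, this noise has variances 1 − u and u, and covariance −u.
3. Draw a_h from the policy.
4. Draw z_h from Q_{at} = 𝒩(β_{at}, Σ_{at} − 2uI), with a = a_h and t = t_h(s_h). Set s_{h+1} = x_h + z_h.

The errors y_h − s_h and x_h − s_h are independent, with covariances I and 2uI. This is therefore the original process.

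Under θ* and π, let w_h ∈ ℝ^{N_T} be the conditional distribution of the type given (O_h, c_h). Further conditioning on (y_h, x_h, a_h) does not change it. Let μ_π be the law of w_h when h is uniform on {1, …, H−1}. Each model θ defines a seminorm on ℝ^{N_T} by

‖w‖_θ = max_a ‖Σ_t w_t (Q_{at}^θ − Q_{at}^{θ*})‖₁.

It is at most 2 on probability vectors. Note that μ_π does not depend on θ.

Let b_h be the ‖·‖₁ distance between the laws of (O_h, s_h) under (π, θ) and (π, θ*). The *hybrid* process uses θ* before step h and θ at step h.

**Lemma 6 (Simulation Lemma)** *Gap(π; θ, θ\*) ≤ H² E_{w∼μ_π}‖w‖_θ.*

**Proof** We have b₁ = 0. The hybrid law of (O_{h+1}, s_{h+1}) is within b_h of the law under θ. It is within E‖w_h‖_θ of the law under θ*, as we see by conditioning on (O_h, c_h, y_h, x_h, a_h). Thus b_{h+1} ≤ b_h + E‖w_h‖_θ, and we sum over h. ∎

**Lemma 7** *If ‖P_θ^π − P_{θ\*}^π‖₁ ≤ ζ ≤ 1, then E_{w∼μ_π}‖w‖_θ ≤ H K^C ζ^{1/C}.*

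**Proof** Fix h and force a_h = a. Let U = (s_h, z°), where z° ∼ 𝒩(β_{at}, Σ_{at} − 3uI) and t = t_h(s_h). Jointly with O_h, the vector (c_h, z_h) is distributed as U plus noise φ_u.

Similarly, (y_h, y_{h+1} − y_h) is distributed as U plus independent Gaussian noise. In each coordinate this noise has variances 1 and 2 + 3u, and covariance −1. Its covariance is thus at most 4I, and it is the same for both models. Consequently, the two laws of (O_h, U + noise φ₄) are within H|A|ζ.

By Lemma 4, under either model the law of U given O_h has the form

Σ_{i,t} (f_i 1_t) · γ^i ⊗ 𝒩(β_{at}, Σ_{at} − 3uI).

Let m be the sum of the two laws of O_h. For each value of O_h, weight each conditional law of U by the density of its marginal with respect to m, and let Δ be the difference. Then Δ satisfies the hypothesis of Lemma 2 with M ≤ K^C and ∫Q dm ≤ K^C.

Apply that lemma with j = ⌈log₂(16ρ)⌉, so that 2^j u ≥ 4 and κ^j ≥ 1/C. Integrating over m with Hölder's inequality shows that the two laws of (O_h, c_h, z_h) are within

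e := H K^C ζ^{1/C}.

This holds for every h < H and every a.

Under π, the law of (O_{h+1}, s_{h+1}) on the event a_h = a is obtained from this forced law by a model-independent contraction. We draw (y_h, x_h), weight by π(a | O_h, y_h), and add x_h to z_h. Hence b_h ≤ |A|e for all h.

With a_h = a forced, the hybrid law of (O_h, c_h, z_h) is therefore within e + b_h of the law under θ*. This distance equals E‖Σ_t w_{h,t}(Q_{at}^θ − Q_{at}^{θ*})‖₁. Summing over a gives E‖w_h‖_θ ≤ |A|(1 + |A|)e, as required. ∎

We can now finish the proof of Theorem 1. Let N_r = c₁N_T⌈ln(KH/ε)⌉ for a large universal integer c₁, and let η = ε²/(24H⁴N_r). Choose α = (ε/(KH))^C small enough that the bound of Lemma 7 is at most η when ζ = 2α.

Cover the allowed pairs by a net of d-radius α/(12Hρ). By Lemma 10(a) and the inequality ‖γ − γ′‖₁² ≤ ∫γ²/γ′ − 1, each allowed Gaussian is within α/(6H) of a net member. Replacing the transitions one at a time shows that each record law is within α/6 of a candidate.

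The logarithm of the number of candidates is O(N²K ln(HρBN/α)). By Lemma 13, a batch size

N_e = O(α⁻² [N²K ln(HρBN/α) + ln(N_r/δ)])

ensures that ‖P̂_i − P_{θ*}^{π_i}‖₁ ≤ α in all rounds, with probability at least 1 − δ. Assume this event. Then θ* is never eliminated. By Lemma 7, every θ ∈ Θ_i satisfies E_{μ_j}‖w‖_θ ≤ η for all j < i, where μ_j = μ_{π_j}.

Suppose that round i collects data. By the triangle inequality, some θ ∈ Θ_i has Gap(π_i; θ, θ*) > ε/2. Lemma 6 gives E_{μ_i}‖w‖_θ > ε/(2H²). Define

Φ_i = ηI + Σ_{j<i} E_{μ_j}[wwᵀ].

For any w, put g = Φ_i⁻¹w, so that w = ηg + Σ_{j<i} E_{w′∼μ_j}[(gᵀw′)w′]. Expand g in the standard basis, and apply the triangle and Cauchy–Schwarz inequalities:

‖w‖_θ² ≤ (wᵀΦ_i⁻¹w)(4ηN_T + 2ηN_r) ≤ (wᵀΦ_i⁻¹w) ε²/(4H⁴).

Averaging over μ_i gives tr(Φ_i⁻¹E_{μ_i}[wwᵀ]) > 1, and hence det Φ_{i+1} ≥ 2 det Φ_i.

If all N_r rounds collected data, we would have 2^{N_r} ≤ (1 + N_r/η)^{N_T}. This is false for large c₁. The algorithm therefore stops through its test, and Gap(π; θ̂, θ*) ≤ ε for every π. For rewards in [0,1], the value error is at most half the gap. The number of episodes is at most N_rN_e, which has the stated form. ∎

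### 3.3 Discussion

The dimension was used only to count the members of the net. The bounds of Lemmas 2–7 are free of both N and B. The algorithm also never needs to identify the parameters or to decide which type produced a transition. It only controls errors on the mixtures of types that policies can encounter.

Theorem 1 differs from the guarantee for CORL in two respects besides observability. It uses resets and counts episodes, whereas CORL's bound counts suboptimal steps in one discounted run. Its degree also depends on ρ, and the next section shows that this dependence is necessary.

## 4. Hard Instances

Call an algorithm *successful* if, for every model in Θ, it returns an ε-optimal policy with probability at least 3/4.

**Theorem 8**

*(a) Suppose rewards are unobserved. For every ρ ≥ 2 and ε ≤ 1/16, there is a problem with N = 1 and N_T = |A| = H = B = 2 on which a successful algorithm needs at least (4ε)^{−ρ/3}/24 episodes.*

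*(b) Suppose rewards are revealed after each episode, and let ε = 1/4. There is a universal c′ > 0 such that, whenever L = ⌊c′ρ^{1/3}⌋ ≥ 1 and n is sufficiently large, the following holds. There is a problem with step-dependent type maps and*

|A| = 2ⁿ,  N = 8Ln,  N_T = L2ⁿ,  H = L + 1,  B = √(8n),

*on which a successful algorithm needs at least (3/16)|A|^{L/3} − 1 episodes.*

For fixed ρ, every size parameter in part (b) is O(|A|). Any polynomial bound must therefore have degree Ω(ρ^{1/3}).

### 4.1 A Lock Below the Sensor's Resolution

Both parts use one construction. The state has L blocks of m coordinates, with H = L + 1 and s₁ ∼ 𝒩(0, I). Every motion covariance is I/ρ. Fix a cell width ω, and let bit(x) = ⌊x/ω⌋ mod 2.

Let F ∈ 𝔽₂^{n×m} be such that every nonempty sum of rows has weight at least d₀ ≥ 1. The *syndrome* of a block is F applied to its bits. Fix a map lift : 𝔽₂ⁿ → {0,1}^m with F·lift(v) = v.

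The actions are A = 𝔽₂ⁿ, and the model is indexed by a secret σ ∈ A^L. At step j the type is (j, τ_j), where τ_j is the syndrome of block j. Action a_j has offset ω·lift(d_j) in block j and zero elsewhere, where

d_j = τ_j + a_j + σ_j.

The only reward is 1 at step H, paid if every block's syndrome lies in a given set Γ.

Let s̃_j be s₁ plus the motion noise before step j. Let e_j be the difference between the bits of block j in s̃_H and in s̃_j. The final syndrome of block j is then a_j + σ_j + Fe_j.

Let X consist of all motion noises, all vectors s₁ + ν_j, and s₁ mod ω. Its law does not depend on σ or on the actions. The e_j are functions of X, and each reading is a function of X and the earlier d_j.

**Lemma 9** *Put b = exp(−π²/(2(L+2)ω²)). Given X, the law of (τ₁, …, τ_L) is within variational distance χ = L2ⁿ(3b)^{d₀} of uniform.*

**Proof** We may assume b ≤ 1/3. Given X, the coordinates of s₁ are independent. Each lies on a translate of ωℤ, with Gaussian weights of variance 1/(L+2). By Poisson summation, the absolute bias of its bit is at most

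2Σ_{k odd} b^{k²} / (1 − 2Σ_{k even} b^{k²}) ≤ 3b,

where k ranges over positive integers. The bits of s̃_j differ from these bits by functions of X. Each nontrivial Fourier coefficient of τ_j is therefore at most (3b)^{d₀} in absolute value. Summing over coefficients and over the independent blocks proves the lemma. ∎

Define the *ideal process* by making the τ_j uniform and independent of X, while keeping the formulas above for readings and rewards. Over T episodes, it can be coupled to the real process except with probability Tχ. In the ideal process, each d_j is uniform and independent of σ, X and the past. Thus only rewards can carry information about σ.

### 4.2 Unobserved Rewards

Take L = m = n = 1, F = 1 and Γ = {0}. Choose ω so that g := exp(−π²/(2ρω²)) = 4ε. Then ω ≤ 2, b = g^{ρ/3} and χ = 6b.

If s₁ mod ω were uniform, the Fourier series of the square wave would give

Pr(e₁ = 0) = 1/2 + (4/π²) Σ_{k odd} g^{k²}/k².

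Given y₁, the state s₁ has variance 1/2. So s₁ mod ω is within variational distance Σ_{k≥1} g^{2ρk²} ≤ g/32 of uniform. Hence Pr(e₁ = 0 | y₁) ≥ 1/2 + g/3.

Playing an action other than σ therefore loses at least 2g/3 = 8ε/3, whatever the reading. An ε-optimal policy must play σ with probability at least 5/8, so it identifies σ.

For uniform σ, identification succeeds with probability 1/2 in the ideal process. A successful algorithm thus needs Tχ ≥ 1/4, which proves part (a). ∎

### 4.3 Revealed Rewards

Take m = 8n. A random F has d₀ ≥ 2n with positive probability, since the failure probability is at most 2ⁿe^{−n} by Hoeffding's inequality. Let

Γ = {Fe : e has weight at most m/100}.

The entropy bound on Hamming balls gives |Γ| ≤ 2^{2n/3}.

Set ω = 400√(L/ρ). For small c′ we have ω ≤ 1 and 3b ≤ 2^{−L}. It follows that χ ≤ |A|^{−L/3} for n ≥ 2.

Each coordinate of s̃_j, taken modulo ω, has density at most 2/ω. The entries of e_j are therefore independent and equal 1 with probability at most 2√(L/ρ)/ω = 1/200. For large n, playing σ earns expected reward at least 3/4.

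Now draw σ uniformly. Run the algorithm for T episodes, and then run its output once. In the ideal process, consider the run in which every reward is reported as zero. Its actions and the e_j are independent of σ. Each of its episodes would thus have been rewarded with probability (|Γ|/|A|)^L ≤ |A|^{−L/3}.

This run agrees with the ideal run until the first reward. In the real process, the last episode therefore has expected reward at most 2(T+1)|A|^{−L/3}. A successful algorithm makes this expectation at least (3/4)(1/2) = 3/8, which proves part (b). ∎

## 5. Conclusion and Future Work

With resets and a known type map, typed offset models remain learnable from polynomially many episodes at any fixed ratio of sensor noise to motion noise. The best possible degree lies between two positive powers of that ratio.

We have not determined the exact power, and the constant c in Theorem 1 is large. Algorithm 1 searches over models and policies, and we give no bound on its running time. It would also be interesting to treat an unknown sensor covariance, or learning in a single run without resets.

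## Appendix A.

**Lemma 10**

*(a) Let γ = 𝒩(m,S) and γ′ = 𝒩(m′,S′), with S′ ⪰ vI and 0 < v, x ≤ 1. Suppose every eigenvalue u_i of S′^{−1/2}(S − S′)S′^{−1/2} satisfies u_i ≥ −6/7 and x|u_i| ≤ 1/2. Then*

∫ γ^{1+x}γ′^{−x} ≤ exp(2x d²(γ,γ′)/v²).

*(b) If Y ∼ 𝒩(0,S) with S ⪯ I, and ‖G‖ ≤ 1, then E exp(x|GY|²) ≤ exp(2x‖G‖_F²) for 0 ≤ x ≤ 1/4.*

**Proof** The logarithm of the integral in (a) equals

½x(1+x)(m − m′)ᵀ(S′ − x(S − S′))⁻¹(m − m′) − ½Σ_i [x ln(1 + u_i) + ln(1 − xu_i)].

The first term is at most 2x|m − m′|²/v. For the second, use u − ln(1+u) ≤ 2u² when u ≥ −6/7, and −ln(1−y) − y ≤ y² when |y| ≤ 1/2. It is at most (3/2)xΣ_i u_i² ≤ 2x‖S − S′‖_F²/v².

For (b), the expectation is det(I − 2xGSGᵀ)^{−1/2}. Apply −½ln(1−y) ≤ y for 0 ≤ y ≤ 1/2. ∎

**Lemma 11** *Let p₁, …, p_M be Gaussian densities with means m_i and precision matrices Λ_i ⪯ I. Put*

D_{ik}(w) = |∇ln(p_i/p_k)(w)|² + ‖Λ_i − Λ_k‖_F².

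*If k(w) maximizes p_k(w), then ∫ p_i(w) exp(D_{i,k(w)}(w)/80) dw ≤ M for every i.*

**Proof** Where k(w) = k, we have p_i ≤ √(p_ip_k). It therefore suffices to prove ∫√(p_ip_k) e^{D_{ik}/80} ≤ 1. Define

Λ̄ = (Λ_i + Λ_k)/2,  m̄ = Λ̄⁻¹(Λ_im_i + Λ_km_k)/2,  G = Λ̄^{−1/2}(Λ_i − Λ_k)Λ̄^{−1/2}/2,

J = ¼ Σ_{l∈{i,k}} (m_l − m̄)ᵀΛ_l(m_l − m̄).

Then ‖G‖ < 1, and completing the square gives

√(p_ip_k) = e^{−J} det(I − G²)^{1/4} 𝒩(m̄, Λ̄⁻¹).

At w = m̄ + Λ̄^{−1/2}Y, the gradient in D_{ik} equals −2Λ̄^{1/2}GY + Λ_i(m_i − m̄) − Λ_k(m_k − m̄). Hence D_{ik} ≤ 8|GY|² + 16J + 4‖G‖_F².

By Lemma 10(b), the logarithm of the integral is at most

−J − ‖G‖_F²/4 + ‖G‖_F²/5 + J/5 + ‖G‖_F²/20 ≤ 0. ∎

**Proof of Lemma 5** Hats denote the filter that produces γ̂_h. At step j, let (β, Σ) be the true pair, and put

Λ = (Σ + 2I)⁻¹,  g = Λ(y_{j+1} − y_j − β).

Equation 4 implies

(I − ΛΩ_j)Ω_{j+1} = Λ,  (I − ΛΩ_j)r_{j+1} = g + Λr_j.

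Put W_j = Ω_j − Ω̂_j, v_j = r_j − r̂_j and J = (I − Λ̂Ω̂_j)⁻¹. Subtracting the two recursions gives

W_{j+1} = Ω̂_{j+1}W_jΩ_{j+1} + J(Λ − Λ̂)(I + Ω_jΩ_{j+1}),  (6)

v_{j+1} = Ω̂_{j+1}(v_j + W_jr_{j+1}) + J[g − ĝ + (Λ − Λ̂)(r_j + Ω_jr_{j+1})].  (7)

Here W₁ = 0, v₁ = 0, ‖J‖ ≤ 2 and ‖W_j‖ ≤ 1. Both Ω_{j+1} and Ω̂_{j+1} have norm at most λ. We need two facts.

*First, e_j² := |g − ĝ|² + ‖Λ − Λ̂‖_F² is light for j < j₀.* Write the motion noise as Σ^{1/2}Y with Y standard normal. For each of the K pairs, define

Z^i = β^i + (Σ^i)^{1/2}Y + ν_{j+1} − ν_j.

Then Z^i has law 𝒩(β^i, Σ^i + 2I), and the observed increment is Z^i for the true index i. Thus exp(e_j²/80) ≤ Σ_i exp(D_{i,k(Z^i)}(Z^i)/80), where D and k refer to these K laws. By Lemma 11, the expectation is at most K². The sum over i accounts for any dependence of the action on ν_j.

*Second, suppose G is chosen in any way from at most K² matrices that are 𝒢_j-measurable and have norm at most 1. If ‖G‖_F² is light, then so is |Gr_j|².* For one such matrix, put Y = |Gr_j|²/4 − ‖G‖_F²/2. If s_j had conditional law γ_j, then r_j would have law 𝒩(0, Ω_j), and Lemma 10(b) would give E[e^Y | 𝒢_j] ≤ 1. Under the actual law, Cauchy–Schwarz and Lemma 3 give E e^{Y/2} ≤ K^ρ. Summing over the matrices shows that Y is light for the chosen G, which proves the fact.

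For j < j₀, Equation 6 gives ‖W_{j+1}‖_F ≤ λ²‖W_j‖_F + 4e_j. Since Σ_i λ^i = ρ + 1, the variables ‖W_j‖_F² are light for j ≤ j₀. Equation 7 gives

|v_{j+1}| ≤ λ|v_j| + |W_jr_{j+1}| + 2e_j + 2|(Λ − Λ̂)r_j| + 2|(Λ − Λ̂)Ω_jr_{j+1}|.

The matrices W_j and Ω_j are 𝒢_{j+1}-measurable, and Λ − Λ̂ takes at most K² values. By the two facts, every term after the first has a light square. Hence |v_{j₀}|² is light.

For j ≥ j₀ the pairs are correct, so the terms containing J vanish. The matrix W̃_i = λ^{−2i}W_{j₀+i} then has operator norm at most 1 and Frobenius norm at most ‖W_{j₀}‖_F. Moreover,

|v_{j₀+ℓ}| ≤ λ^ℓ ( |v_{j₀}| + Σ_{i=0}^{ℓ−1} λ^i |W̃_i r_{j₀+i+1}| ).

By the second fact, the square of the expression in parentheses is light. Up to sign, γ_h and γ̂_h differ by v_{j₀+ℓ} in mean and by W_{j₀+ℓ} in covariance. The lemma follows. ∎

For a symmetric matrix 0 ⪯ Ψ ⪯ I and standard normal Y, define T_Ψf(x) = E f(Ψx + (I − Ψ²)^{1/2}Y). We write T_r when Ψ = rI. Norms in the next lemma use the standard Gaussian measure.

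**Lemma 12**

*(a) (Nelson, 1973) In every dimension, ‖T_Ψf‖₂ ≤ ‖f‖_{1+r²} whenever Ψ ⪯ rI with r ≤ 1.*

*(b) (Stein, 1970, Chapter III) For 1 < p < 2, the operators T_{e^{−z}} extend to a holomorphic family of contractions of L^p on the sector |arg z| < π(1 − 1/p).*

*(c) (Two-constants theorem; see Ransford, 1995) Let F be holomorphic on a sector |arg z| < ψ, with |F| ≤ Q there and |F| ≤ Q′ on [b, ∞). For 0 < a < b, we have |F(a)| ≤ Q^{1−κ}Q′^κ, where κ ∈ (0,1) depends only on ψ and b/a.*

In (c), κ is the harmonic measure at a of the ray [b, ∞) in the slit sector.

**Lemma 13** (Yatracos, 1985; Devroye and Lugosi, 2001, Theorem 6.3, with Hoeffding's inequality) *Given M candidate densities P₁, …, P_M and n independent samples from a density P, the minimum-distance estimate P̂ satisfies, with probability at least 1 − δ,*

‖P̂ − P‖₁ ≤ 3 min_i ‖P_i − P‖₁ + 4√(ln(2M²/δ)/(2n)).
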